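\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\pr}{\mathbb{P}}

\title{Controlling the median of the false discovery proportion without independence between true and false hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent If the null test statistics are jointly symmetric, then false discoveries can be estimated by counting statistics in the opposite tail. \citet{hem25a} proved that a step-down procedure of this kind controls the median of the false discovery proportion (FDP) in finite samples, provided that the statistics of the true hypotheses are independent of those of the false ones. We determine what can be guaranteed when this condition is dropped. For the same procedure we prove a finite-sample bound that needs only symmetry and contains the earlier finite-sample and asymptotic theorems as special cases. Control at the nominal level can nevertheless fail with probability close to one, even for normal data. We then construct a family of procedures that do control the median at the nominal level under symmetry alone, simultaneously over all thresholds and target levels. The family is complete: every valid bound based on the same three counts is dominated by one of its members. Finally, we show that some loss of power is unavoidable for any procedure that is valid under symmetry alone.
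\\[1ex]
\emph{keywords:} Complete class, dependence, equivalence testing, false discovery proportion, symmetry.
\end{abstract}

\section{Introduction}
In a study with many noninferiority or equivalence tests, the aim is usually to certify that most parameters lie in an acceptable region. For such studies \citet{hem25a} proposed a simple method. It compares the number of estimates that lie at least a distance $t$ inside the region with the number that lie that far outside it, and lowers $t$ for as long as the second number is at most $\gamma$ times the first. The intended guarantee is $\pr(FDP\le\gamma)\ge1/2$, which is called control of the median FDP (mFDP).

The main theorem of that paper, Theorem 5.1, gives this guarantee under two conditions. The null statistics must be jointly symmetric about their means, and they must be independent of the remaining statistics. The first condition holds for every multivariate normal distribution. The second is hard to justify when the statistics are regression coefficients or concentrations measured on the same samples. No example was known in which the method needs it. This paper examines its role.

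\subsection{Existing approaches}
Step-down control of quantiles of the FDP goes back to \citet{korn04} and \citet{rw07}. Independence between true and false hypotheses is the standard condition for its finite-sample validity \citep[Proposition 3.1]{dr15}. \citet{dr15} also report a small numerical violation for an oracle procedure under equicorrelation. Theorem 5.2 of \citet{hem25a} avoids independence, but it is asymptotic, concerns one-sided tests, and requires every non-null statistic to diverge. The resampling method of \citet{hem25b} allows general confidence levels. It assumes invariance conditional on the non-null statistics, and the author suggests that this conditioning might be unnecessary or could be weakened.

The method of \citet{hsg24} needs only symmetry and is simultaneous over thresholds. It selects a bound from a prespecified ordered family of curves, so its power depends on how well these curves match the tail of the noise. Bounds that use only signs and ranks are available for knockoff statistics \citep{bc15,js16,kr20,lmg24}, but they rely on independent null signs. \citet{zhang26} shows that without this property the knockoff+ threshold can lose control of the mean FDP, and that no monotone function of the two tail counts repairs it. For the median, we will see that a repair exists once a third count is used. \citet{ghs21} prove that admissible FDP bounds are closed testing procedures, which leaves open which bounds are attainable in a given model.

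\subsection{Contributions}
Our first result, Theorem \ref{thm:sd}, is a finite-sample guarantee for the step-down procedure that needs no independence. It has three consequences. Under the conditions of \citet{hem25a}, a uniformly more powerful procedure is valid. If any $d$ false hypotheses may depend on the true ones, a shift by $d$ in the stopping rule retains exact control. Under arbitrary dependence, the excess FDP is bounded in terms of the number of false hypotheses that are missed. Normal counterexamples show that the shift is sharp and that independence cannot simply be deleted from the earlier theorem.

Our second result, Theorem \ref{thm:env}, gives exact control under symmetry alone. Write $V(t)$ for the number of false discoveries at threshold $t$ and $R^-(t)$ for the count in the opposite tail. A special case is that for every fixed $C\ge1$,
\begin{equation}\label{eq:linear}
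\pr\Big[\forall t\ge0:\ V(t)\le \max\big\{C R^-(t),\,R^-(0)/C\big\}\Big]\ge \tfrac12 .
\end{equation}
The general bound replaces multiplication by $C$ with a non-decreasing function. Theorem \ref{thm:complete} shows that these bounds form a complete class among those based on the number of rejections, $R^-(t)$ and $R^-(0)$.

The resulting procedures do not always reject as much as the step-down procedure. This cannot be avoided. By Theorem \ref{thm:cost}, every procedure that is valid under symmetry alone misses a positive fraction of the step-down rejections in some model with independent normal statistics.

\subsection{Setup of this paper}
Section \ref{sec:set} fixes the notation. Section \ref{sec:sd} treats the step-down procedure, and Section \ref{sec:env} the new bounds and their optimality. Section \ref{sec:data} revisits a published data analysis. Appendix \ref{app:res} extends Theorem \ref{thm:sd} to other confidence levels, and Appendix \ref{app:proofs} contains the proofs.

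\section{Hypotheses and symmetry assumption}\label{sec:set}
Let $T_1,\dots,T_m$ be test statistics with means $\mu_1,\dots,\mu_m$. We treat two problems together by passing to \emph{scores} $X_j$:
\begin{align*}
&\text{directional testing:} && H_j:\mu_j\le\delta_j, && X_j=T_j-\delta_j;\\
&\text{equivalence testing ($\delta_j>0$):} && H_j:|\mu_j|\ge\delta_j, && X_j=\delta_j-|T_j|.
\end{align*}
Let $\N$ be the index set of the true hypotheses. For $t\ge0$ put
\[
\R(t)=\{j:X_j>t\},\qquad R(t)=|\R(t)|,\qquad R^-(t)=|\{j:X_j<-t\}|.
\]
The numbers of false and true discoveries are $V(t)=|\N\cap\R(t)|$ and $A(t)=R(t)-V(t)$, and $FDP(t)=V(t)/(R(t)\vee1)$. We write $[a]_+=a\vee0$, $\mathbb N_0=\{0,1,\dots\}$ and $\sup\emptyset=0$. All procedures are nonrandomized. As in \citet{hem25a}, we assume symmetry and exclude ties.

\begin{assumption}\label{as:sym}
The vectors $(T_j-\mu_j:j\in\N)$ and $(\mu_j-T_j:j\in\N)$ have the same distribution. With probability one, $|X_1|,\dots,|X_m|$ are distinct.
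\end{assumption}

For $j\in\N$, let $X_j'$ be the unobserved score of the reflected statistic $2\mu_j-T_j$. Then
\begin{equation}\label{eq:mirror}
X_j'\le -X_j\quad(j\in\N),\qquad (X_\N,X'_\N)\overset{d}{=}(X'_\N,X_\N).
\end{equation}
The second property follows from Assumption \ref{as:sym}. For the first, $X_j+X_j'$ equals $2(\mu_j-\delta_j)\le0$ in directional testing. In equivalence testing it is at most $2(\delta_j-|\mu_j|)\le0$, by the triangle inequality.

\section{Method 1: step-down mFDP control}\label{sec:sd}

\subsection{Definition of the procedure}
Fix $\gamma\in[0,1)$ and $d\in\mathbb N_0$, and define
\begin{equation}\label{eq:sd}
s_d=\sup\big\{t\ge0:\ R^-(t)>\gamma[R(t)+1-d]_+\big\}.
\end{equation}
The procedure rejects $\R(s_d)$. This set shrinks as $d$ grows.

For $d=1$ we recover the procedure of \citet{hem25a}, whose stopping condition is $\{R^-(t)\wedge R(t)\}/\{R(t)\vee1\}>\gamma$. The two conditions differ only when $R(t)=0<R^-(t)$. In that case the score of largest absolute value is negative, and neither procedure rejects anything. The choice $d=0$ corresponds to the stopping convention of \citet{rw07}.

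\subsection{Properties of the procedure}
The proof in \citet{hem25a} conditions on the function $A$ and compares the thresholds at which the two null tails cross a multiple of it. We keep the idea of comparing crossing points. The additional observation is that $A$ itself need not be held fixed: an upper bound for it suffices, and the user does not have to know this bound.

\begin{theorem}\label{thm:sd}
Suppose Assumption \ref{as:sym} holds. Let $\F$ be a $\sigma$-field, possibly trivial, such that the symmetry holds conditionally on $\F$. Let $\bar A:[0,\infty)\to\mathbb R$ be non-increasing and $\F$-measurable, and put $\eta=\pr\{\exists t:A(t)>\bar A(t)\}$. Then
\[
\pr\Big\{\forall t\ge s_d:\ V(t)\le\gamma\big[R(t)+\bar A(t)-A(t)-d\big]_+\Big\}\ \ge\ \tfrac12-\eta .
\]
\end{theorem}

\begin{corollary}\label{cor:sd}
Suppose Assumption \ref{as:sym} holds.
\begin{enumerate}
\item[(a)] Suppose $(T_j:j\in\N)$ is independent of $(T_j:j\in\N^c\setminus D)$ for some, possibly unknown, set $D\subseteq\N^c$ with $|D|\le d$. Then
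\[
\pr\{\forall t\ge s_d:\ FDP(t)\le\gamma\}\ge\tfrac12 .
\]
\item[(b)] Let $M(t)=|\N^c|-A(t)$ be the number of false hypotheses missed at $t$. With no further assumption,
\[
\pr\big\{\forall t\ge s_1:\ V(t)\le\gamma[R(t)+M(t)-1]_+\big\}\ge\tfrac12 .
\]
\item[(c)] If $m\to\infty$ and $\sup_t|A(t)-\mathbb EA(t)|=o_P(m)$, then for every $\varepsilon>0$,
\[
\liminf_{m\to\infty}\pr\{\forall t\ge s_1:\ V(t)\le\gamma R(t)+\varepsilon m\}\ge\tfrac12 .
\]
\end{enumerate}
\end{corollary}

Part (a) with $d=0$ has the hypotheses of Theorem 5.1 of \citet{hem25a} and a stronger conclusion, since $s_0\le s_1$. For example, let $\gamma=0.1$ and suppose that the only negative score is tenth in absolute value. Then $s_1$ gives nine rejections and $s_0$ gives $m-1$. Part (a) with $d=1$ shows that the original procedure tolerates one arbitrarily dependent false hypothesis.

Part (b) says that the original procedure is nearly valid whenever it is powerful. If it rejects a fraction $\beta$ of the false hypotheses, then on the event in (b),
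\[
FDP(s_1)\le\frac{\gamma}{\gamma+(1-\gamma)\beta}.
\]
For $\gamma=0.1$ and $\beta\ge0.9$ this is below $0.11$. Moreover, $V(t)\ge1$ implies $t<\max_{j\in\N}X_j$, so (b) gives
\[
\pr\{\exists t\ge s_1:FDP(t)>\gamma\}\le\tfrac12+\pr\Big\{X_i<\max_{j\in\N}X_j\text{ for at least two }i\in\N^c\Big\}.
\]
The last term vanishes in the limit considered in Theorem 5.2 of \citet{hem25a}, so that theorem follows too. The inequality also covers equivalence testing and growing $m$.

The next result shows that the number $d$ in part (a) is sharp, and that some correction term is needed in part (b).

\begin{proposition}\label{prop:fail}
Consider directional testing, and let $\gamma,\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $d\in\mathbb N_0$ there are an $m$ and a nonsingular normal distribution such that the null statistics are independent of all but $d+1$ of the other statistics, and $\pr\{FDP(s_d)>\gamma\}>1-\varepsilon$.
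\item[(b)] There are an $m$ and a nonsingular normal distribution with unit variances such that $\pr\{FDP(s_1)>1-\varepsilon\}>1-\varepsilon$.
\end{enumerate}
\end{proposition}

Since (b) holds for every $\gamma>0$, running the procedure at a smaller fixed target does not restore control. The examples use a common factor with loadings of both signs, a device that \citet{zhang26} applies to the mean FDP of the knockoff+ threshold.

\section{Method 2: flexible mFDP control under symmetry alone}\label{sec:env}

\subsection{Definition and validity}
Let $\G$ be the set of non-decreasing functions $g:\mathbb N_0\to\mathbb N_0$ with $g(0)=0$ and $g(k)\ge k$ for all $k$. Choose $g\in\G$ before seeing the data, and define
\begin{equation}\label{eq:env}
h_g(n)=\min\{b\in\mathbb N_0:g(b+1)\ge n\},\qquad
\bar V_g(t)=g\{R^-(t)\}\vee h_g\{R^-(0)\}.
\end{equation}
The first term inflates the usual estimate $R^-(t)$. The second is a floor determined by the total number of negative scores, and more inflation gives a lower floor. Let $\Sp_{g,\gamma}$ be the largest set $\R(t)$ with $\bar V_g(t)\le\gamma R(t)$, or the empty set if there is none. It can be found in one pass through the sorted scores.

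\begin{theorem}\label{thm:env}
Under Assumption \ref{as:sym}, for every $g\in\G$,
\[
\pr\{\forall t\ge0:\ V(t)\le\bar V_g(t)\}\ge\tfrac12 .
\]
Consequently, with probability at least $1/2$, the FDP of $\Sp_{g,\gamma}$ is at most $\gamma$ for all $\gamma\ge0$ simultaneously.
\end{theorem}

Compared with Theorem 5.1 of \citet{hem25a}, there is no independence condition, and $\gamma$ may be chosen after seeing the data. The procedure also does not stop at the first threshold where the estimate is large. Thus one extreme negative score, which leaves $\R(s_1)$ empty, need not prevent rejections.

Two choices of $g$ are worth recording. For $g(k)=\lfloor Ck\rfloor$ with $C\ge1$ we have $h_g(n)\le n/C$, which gives \eqref{eq:linear}. If at least $r_0$ rejections are anticipated, one can put $b_0=\lfloor\gamma r_0\rfloor$ and take
\begin{equation}\label{eq:budget}
g(k)=k\quad(k\le b_0),\qquad g(k)=k\vee m\quad(k>b_0).
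\end{equation}
Then $\bar V_g(t)\le b_0$ whenever $R^-(t)\le b_0$. This last guarantee is not new in itself. Stopping after a fixed number of negative scores is the rule of \citet{js16}, and its validity under symmetry also follows from \citet{hsg24} with step-shaped curves.

\subsection{Completeness}
By a \emph{score vector} we mean a possible value $x$ of $X$ whose entries have distinct, nonzero absolute values. The \emph{counts} of $x$ at $t$ are $(R(t),R^-(t),R^-(0))$. The \emph{sign sequence} of $x$ lists the signs of its entries in decreasing order of absolute value. We call a procedure \emph{sign-based} if it rejects a set of the form $\R(t)$ whose size depends only on the sign sequence. Methods 1 and 2 are both sign-based.

\begin{theorem}\label{thm:complete}
Fix $m$ and the margins $\delta_j$, in either testing problem.
\begin{enumerate}
\item[(a)] Let $B(x,t)\in\mathbb N_0$ be any bound such that $\pr\{\forall t\ge0:V(t)\le B(X,t)\}>0$ for every distribution satisfying Assumption \ref{as:sym}. Then there is a $g\in\G$ with the following property. For all $r,k,n\in\mathbb N_0$ with $k\le n$ and $r+n\le m$, there are a score vector $x$ and a threshold $t$ with counts $(r,k,n)$ such that
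\[
B(x,t)\ge r\wedge\{g(k)\vee h_g(n)\}.
\]
In particular, if $B$ depends only on the counts, then $B\ge R\wedge\bar V_g$ for every score vector and every threshold.
\item[(b)] Let $\gamma\in(0,1/2)$ and let $\Sp$ be a sign-based procedure with $\pr(FDP\le\gamma)>0$ for every distribution satisfying Assumption \ref{as:sym}. Then there is a $g\in\G$ such that, for every score vector,
\[
|\Sp_{g,\gamma/(1-\gamma)}|\ge(1-\gamma)\,|\Sp|.
\]
\end{enumerate}
\end{theorem}

Part (a) identifies a complete class among bounds based on the counts. It also shows that using further features of the data cannot improve the worst case given the counts. Part (b) covers procedures that inspect the entire sign sequence, at the price of two factors $1-\gamma$.

Only positive coverage is assumed in (a). Together with Theorem \ref{thm:env}, this shows that a bound based on the counts has worst-case coverage either zero or at least $1/2$.

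No formula in \eqref{eq:env} dominates another. Indeed, suppose that $\tilde g(k)\vee h_{\tilde g}(n)\le g(k)\vee h_g(n)$ for all $k\le n$. Taking $n=k$ gives $\tilde g\le g$, and taking $k=0$ gives $h_{\tilde g}\le h_g$. For $k\ge1$ the latter yields $h_{\tilde g}\{g(k)\}\le k-1$, that is, $\tilde g(k)\ge g(k)$. Hence $\tilde g=g$.

\subsection{The cost of dropping independence}
For studies in which many rejections are expected, the cost can be computed exactly.

\begin{proposition}\label{prop:price}
Let $0<\lambda\le\gamma<1$, $1\le r_0\le m$ and $b_0=\lfloor\gamma r_0\rfloor$. Consider procedures that reject only positive scores and whose rejection set contains every $\R(t)$ with $R(t)\ge r_0$ and $R^-(t)\le\lambda R(t)$. There is such a procedure that controls the mFDP at level $\gamma$ under Assumption \ref{as:sym} if and only if
\begin{equation}\label{eq:price}
\lambda(m-b_0-1)<b_0+1 .
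\end{equation}
In that case $\Sp_{g,\gamma}$, with $g$ as in \eqref{eq:budget}, is one.
\end{proposition}

If $r_0/m\to\kappa>0$, the supremum of the feasible $\lambda$ tends to $\gamma\wedge\{\gamma\kappa/(1-\gamma\kappa)\}$. For $\gamma=0.1$ and $\kappa=0.8$ this is about $0.087$. If $r_0\ge m/(1+\gamma)$, then $\lambda=\gamma$ is feasible, so $\Sp_{g,\gamma}$ contains $\R(s_1)$ whenever $R(s_1)\ge r_0$.

One might hope that a procedure using the magnitudes of the scores could avoid all loss, at least for large $m$ and independent standard normal noise. Our last theorem rules this out.

\begin{theorem}\label{thm:cost}
Consider directional testing and let $\gamma\in(0,1)$. There are $\varepsilon>0$ and two distributions $Q_1,Q_2$ of the form $\pi N(0,1)+(1-\pi)N(\theta,1)$, with $0\le\pi<1/2$ and $\theta>0$, for which the following holds. Let the scores be i.i.d.\ from $Q_i$ under $\pr_i$. If $\Sp_m$, $m\ge1$, are any procedures that control the mFDP at level $\gamma$ under Assumption \ref{as:sym}, then
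\[
\liminf_{m\to\infty}\ \sum_{i=1}^2\pr_i\big\{|\R(s_1)\setminus\Sp_m|\ge\varepsilon m\big\}\ge1 .
\]
\end{theorem}

\section{Data example}\label{sec:data}
\citet[Section 6.3]{hem25a} tests $m=31$ regression coefficients from the Ames housing data, with $\gamma=0.1$. Estimates from a single regression are generally correlated, so independence is doubtful there. The reported counts suffice to apply Method 2. Suppose that $r_0=20$ had been chosen in advance, so that $b_0=2$ in \eqref{eq:budget}.

In the full data there are 30 positive scores and one negative score. In the subsample of size 100 there are 27 positive scores, and all were rejected, which implies $R^-(s_1)\le2$. In both cases $\bar V_g(s_1)\le2\le\gamma R(s_1)$. Method 2 therefore makes the same 30 and 27 rejections as the original analysis. It relies only on symmetry, which holds approximately in this example.

\section{Discussion}
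Independence between true and false hypotheses cannot be omitted from the guarantee of \citet{hem25a}, but its absence does limited harm when most false hypotheses are detected. Method 1 is a reasonable choice if that is expected, or if few false hypotheses depend on the true ones. Method 2 is appropriate when an exact guarantee is needed and nothing is known about the dependence. It requires a choice of $g$, and a poor choice affects power but not validity. We have compared the methods analytically and have not carried out a simulation study.

The lower bounds in Section \ref{sec:env} concern procedures that observe one vector of statistics and are valid for all distributions satisfying Assumption \ref{as:sym}. They do not exclude better procedures under joint normality or with access to replicated observations.

\begin{thebibliography}{99}\small
\bibitem[Barber and Cand\`es(2015)]{bc15} Barber, R.~F. and Cand\`es, E.~J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
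\bibitem[Delattre and Roquain(2015)]{dr15} Delattre, S. and Roquain, E. (2015). New procedures controlling the false discovery proportion via Romano--Wolf's heuristic. \emph{Ann. Statist.} 43, 1141--1177.
\bibitem[Goeman et~al.(2021)]{ghs21} Goeman, J.~J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Ann. Statist.} 49, 1218--1238.
\bibitem[Hemerik(2025a)]{hem25a} Hemerik, J. (2025a). Nonparametric methods controlling the median of the false discovery proportion. arXiv:2501.16985.
\bibitem[Hemerik(2025b)]{hem25b} Hemerik, J. (2025b). Resampling-based multi-resolution false discovery exceedance control. arXiv:2509.02376.
\bibitem[Hemerik et~al.(2024)]{hsg24} Hemerik, J., Solari, A. and Goeman, J.~J. (2024). Flexible control of the median of the false discovery proportion. \emph{Biometrika} 111, 1129--1150.
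\bibitem[Janson and Su(2016)]{js16} Janson, L. and Su, W. (2016). Familywise error rate control via knockoffs. \emph{Electron. J. Stat.} 10, 960--975.
\bibitem[Katsevich and Ramdas(2020)]{kr20} Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48, 3465--3487.
\bibitem[Korn et~al.(2004)]{korn04} Korn, E.~L., Troendle, J.~F., McShane, L.~M. and Simon, R. (2004). Controlling the number of false discoveries: application to high-dimensional genomic data. \emph{J. Statist. Plann. Inference} 124, 379--398.
\bibitem[Li et~al.(2024)]{lmg24} Li, J., Maathuis, M.~H. and Goeman, J.~J. (2024). Simultaneous false discovery proportion bounds via knockoffs and closed testing. \emph{J. R. Stat. Soc. B} 86, 966--986.
\bibitem[Romano and Wolf(2007)]{rw07} Romano, J.~P. and Wolf, M. (2007). Control of generalized error rates in multiple testing. \emph{Ann. Statist.} 35, 1378--1408.
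\bibitem[Zhang(2026)]{zhang26} Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
\end{thebibliography}

\appendix

\section{Extension to resampling and other confidence levels}\label{app:res}
Let the scores be functions $X_j(Z)$ of data $Z$, on which a finite group $\Omega$ acts. We replace Assumption \ref{as:sym} by two conditions.
\begin{itemize}
\item Given $\F$, the distribution of $(X_j(\omega Z):j\in\N,\omega\in\Omega)$ is unchanged when $Z$ is replaced by $\omega'Z$, for any $\omega'\in\Omega$.
\item Almost surely, each vector $X(\omega Z)$ either equals $X(Z)$ or has no entry in common with it.
\end{itemize}
If $X(\omega Z)=X(Z)$, set $s_{d,\omega}=\infty$. Otherwise define $s_{d,\omega}$ by \eqref{eq:sd}, with $|\{j:X_j(\omega Z)>t\}|$ in place of $R^-(t)$. For $\alpha\in(0,1)$, let $q_d$ be the $\lceil(1-\alpha)|\Omega|\rceil$-th smallest of the $s_{d,\omega}$.

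\begin{proposition}\label{prop:res}
Under these conditions, Theorem \ref{thm:sd} holds with $q_d$ in place of $s_d$ and $1-\alpha-\eta$ in place of $1/2-\eta$.
\end{proposition}

For positive scores, $q_1$ gives the rejections of the single-step method of \citet{hem25b}. Theorem 3.1 of that paper follows by letting the non-null scores generate $\F$ and taking $\bar A=A$. With $\F$ trivial and $\bar A=|\N^c|$, we obtain the bound of Corollary \ref{cor:sd}(b) for that method, with confidence $1-\alpha$ and under unconditional invariance.

\section{Proofs of results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:sd} and Proposition \ref{prop:res}}
\begin{proof}
Put $\Lambda(t)=\frac{\gamma}{1-\gamma}[\bar A(t)-d]_+$, which is non-increasing and $\F$-measurable. Treating $v=0$ and $v\ge1$ separately, we find for $v\in\mathbb N_0$ that
\begin{equation}\label{eq:equiv}
v\le\gamma[v+\bar A(t)-d]_+\iff v\le\Lambda(t).
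\end{equation}
Since $R-A=V$, it suffices to show that the event
\[
E=\{A\le\bar A\}\cap\{\exists t\ge s_d:V(t)>\Lambda(t)\}
\]
has probability at most $1/2$.

\emph{Step 1: crossing points.} For a finite vector $z$, let $n_z(t)$ be its number of entries exceeding $t$, and let
\[
\tau(z)=\sup\{t\ge0:n_z(t)>\Lambda(t)\}.
\]
Increasing entries or adding entries cannot decrease $\tau$. If $n_z(t)>\Lambda(t)$, then the same holds slightly to the right of $t$, because $n_z$ is constant there and $\Lambda$ is non-increasing. Hence $n_z(t)\le\Lambda(t)$ for all $t\ge\tau(z)$. Further, if $\tau(z)>0$, then $\tau(z)$ is an entry of $z$. Otherwise $n_z$ would be constant near $\tau(z)$, and for a suitable $t$ just below $\tau(z)$ we would get $n_z\{\tau(z)\}=n_z(t)>\Lambda(t)\ge\Lambda\{\tau(z)\}$.

\emph{Step 2: on $E$ we have $\tau(-X)<\tau(X_\N)$.} Write $u=\tau(X_\N)$. On $E$, Step 1 gives $u>s_d\ge0$. If $\tau(-X)=u$, then both $u$ and $-u$ are scores, which is an excluded tie. If $\tau(-X)>u$, then there is a $w>u$ with
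\[
R^-(w)>\Lambda(w)\ge V(w).
\]
Both counts are integers, so $V(w)+1\le R^-(w)$. As $w>s_d$ and $A\le\bar A$,
\[
R^-(w)\le\gamma[V(w)+A(w)+1-d]_+\le\gamma[R^-(w)+\bar A(w)-d]_+ .
\]
By \eqref{eq:equiv} this means that $R^-(w)\le\Lambda(w)$, a contradiction.

\emph{Step 3: symmetry.} By \eqref{eq:mirror}, $\tau(X'_\N)\le\tau(-X)$. Thus $E$ implies $\tau(X'_\N)<\tau(X_\N)$. Given $\F$, the map $\tau$ is fixed and the pair $(X_\N,X'_\N)$ is exchangeable. So this strict inequality has probability at most $1/2$, which proves the theorem.

For Proposition \ref{prop:res}, define $E$ with $q_d$ in place of $s_d$. On $E$, the threshold $q_d$ is finite, and Step 2 applies with $X(\omega Z)$ in place of $-X$ whenever $s_{d,\omega}\le q_d$. Writing $\tau_\omega=\tau\{X_\N(\omega Z)\}$, we conclude that $\tau_{\mathrm{id}}$ strictly exceeds at least $(1-\alpha)|\Omega|$ of the values $\tau_\omega$. At most $\alpha|\Omega|$ group elements can have this property. By conditional invariance they all have it with the same probability. Hence $\pr(E)\le\alpha$.
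\end{proof}

\subsection{Proof of Corollary \ref{cor:sd}}
\begin{proof}
For (a), let $(T_j:j\in\N^c\setminus D)$ generate $\F$ and take $\bar A(t)=|\{j\in\N^c\setminus D:X_j>t\}|+|D|$. Then $0\le\bar A-A\le d$ and $\eta=0$. For (b), take $\F$ trivial and $\bar A=|\N^c|$. For (c), take $\F$ trivial and $\bar A=\mathbb EA+\varepsilon m/2$. Then $0\le\bar A-A\le\varepsilon m$ with probability tending to one.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fail}}
\begin{proof}
Let $q=\lceil1/\gamma\rceil\ge2$, so that $\gamma(q-1)<1\le\gamma q$. Let $W,\xi_1,\xi_2,\dots$ be independent standard normal variables. In both constructions we fix their values and let a parameter $\zeta>0$ tend to zero. The claims then follow by dominated convergence.

(a) Let $X_j=Y_j+\zeta^2\xi_j$, where $Y_j$ takes the following values in four groups:
\[
\begin{array}{c|cccc}
Y_j & 1/\zeta & \zeta-2W & 2W & -W\\ \hline
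\text{group size} & q-2 & d+1 & 1 & K
\end{array}
\]
The last two groups are the true hypotheses, and they are independent of the first group.

Suppose $W>0$ and $\zeta$ is small. The positive scores are those of the first and third groups, and they exceed the absolute value of every negative score. They are therefore all rejected, and $FDP(s_d)=1/(q-1)>\gamma$.

Suppose $W<0$ and $\zeta$ is small. The only negative score is that of the third group, and $q+d-1$ scores exceed its absolute value. Since $1\le\gamma q$, we get $s_d=0$. Thus $FDP(s_d)=K/(K+q+d-1)$, which exceeds $\gamma$ for large $K$.

(b) Take three groups, of sizes $n$, $qn$ and $K$, with respective scores
\[
\sqrt{1-\zeta^4}\,W+\zeta^2\xi_j,\qquad
\zeta-\sqrt{1-\zeta^6}\,W+\zeta^3\xi_j,\qquad
-\sqrt{1-\zeta^6}\,W+\zeta^3\xi_j .
\]
The variances are one, and only the second group is non-null.

Suppose $W>0$ and $\xi_j>0$ for some $j$ in the first group. For small $\zeta$, the first group contains all positive scores, including the score of largest absolute value. Hence $FDP(s_1)=1$.

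Suppose $W<0$. For small $\zeta$, the second group is positive and has the $qn$ largest absolute values, while there are only $n\le\gamma qn$ negative scores. Hence $s_1=0$ and $FDP(s_1)=K/(K+qn)$.

The two cases have total probability $1-2^{-n-1}$. Choose $n$ large, then $K$ large, and then $\zeta$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:env}}
\begin{proof}
Let $V'(t)=|\{j\in\N:X_j'>t\}|$. By \eqref{eq:mirror}, $V'\le R^-$ and the pair $(V,V')$ is exchangeable. Consider the events
\begin{align*}
E&=\big\{\exists t:\ V(t)>g\{V'(t)\}\vee h_g\{V'(0)\}\big\},\\
E'&=\big\{\exists t':\ V'(t')>g\{V(t')\}\vee h_g\{V(0)\}\big\}.
\end{align*}
They have the same probability. Since $g$ and $h_g$ are non-decreasing, $E$ occurs whenever $V(t)>\bar V_g(t)$ for some $t$. It remains to show that $E$ and $E'$ are disjoint.

Suppose both occur, at $t$ and $t'$ respectively. As the roles of $V$ and $V'$ can be interchanged, we may assume $t'\le t$. Then $V(t')\ge V(t)\ge h_g\{V'(0)\}+1$. By the definition of $h_g$,
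\[
g\{V(t')\}\ge V'(0)\ge V'(t'),
\]
which contradicts the choice of $t'$.
\end{proof}

\subsection{Three lemmas for the lower bounds}
\begin{lemma}\label{lem:two}
For any score vectors $x,x'$, there is a distribution satisfying Assumption \ref{as:sym} under which $X$ equals $x$ or $x'$ with probability $1/2$ each, and $\N=\{j:x_j+x_j'\le0\}$.
\end{lemma}
\begin{proof}
A uniform distribution on two points is symmetric about its mean. In directional testing take $T=\delta+X$, so that $\mu_j=\delta_j+(x_j+x_j')/2$. In equivalence testing take $T=\delta-X$. Its entries are nonnegative, so $|\mu_j|=\delta_j-(x_j+x_j')/2$.
\end{proof}

The constructions below use scores in $(-5,5)$. In equivalence testing, all scores and thresholds are to be multiplied by $\min_j\delta_j/5$, so that the scores are possible values in every coordinate.

\begin{lemma}\label{lem:match}
Let $x,x'$ be score vectors. Mark $p$ entries of $x$ that lie in $(0,4)$ and $p'$ entries of $x'$ that lie in $(0,2)$. Suppose that $x'$ has at least $p$ entries below $-4$ and $x$ has at least $p'$ entries below $-2$. Then the entries of $x'$ can be permuted so that, in Lemma \ref{lem:two}, all marked entries belong to true hypotheses.
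\end{lemma}
\begin{proof}
Move $p$ entries of $x'$ that are below $-4$ to the marked positions of $x$. Move the marked entries of $x'$ to positions where $x$ is below $-2$. The two sets of entries are disjoint, as are the two sets of positions, so this extends to a permutation. At all these positions $x_j+x_j'<0$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $\C\subset\mathbb N_0^3$ be a finite set of triples $(k,n,b)$ with $k\le n$. Suppose that no two members $(k,n,b)$ and $(k',n',b')$, equal or not, satisfy
\begin{equation}\label{eq:conflict}
b<k'\quad\text{and}\quad b'<n .
\end{equation}
Then there is a $g\in\G$ with $g(k)\vee h_g(n)\le b$ for all $(k,n,b)\in\C$.
\end{lemma}
\begin{proof}
Define
\[
g(i)=\max\big(\{i\}\cup\{n:\ (k,n,b)\in\C,\ b<i\}\big),\qquad i\in\mathbb N_0 .
\]
Then $g\in\G$. Take $(k',n',b')\in\C$. We have $g(b'+1)\ge n'$, so $h_g(n')\le b'$. Also $k'\le b'$, since otherwise $b'<k'\le n'$ and the triple would satisfy \eqref{eq:conflict} with itself. Finally, every $(k,n,b)\in\C$ with $b<k'$ has $n\le b'$. Hence $g(k')\le b'$.
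\end{proof}

\subsection{Proof of Theorem \ref{thm:complete}}
\begin{proof}
(a) Let $b(r,k,n)$ be the maximum of $r\wedge B(x,t)$ over all $(x,t)$ with counts $(r,k,n)$. Let $\C$ consist of the triples $(k,n,b(r,k,n))$ for which $b(r,k,n)<r$. If $b(r,k,n)=r$ there is nothing to prove. So by Lemma \ref{lem:order}, it suffices to exclude \eqref{eq:conflict}.

Suppose that $b=b(r,k,n)<r$ and $b'=b(r',k',n')<r'$ satisfy \eqref{eq:conflict}. Choose score vectors as follows.
\begin{itemize}
\item $x$ has $r$ entries in $(3,4)$, $k$ in $(-4,-3)$, $n-k$ in $(-3,-2)$, and the rest in $(0,1)$.
\item $x'$ has $r'$ entries in $(1,2)$, $k'$ in $(-5,-4)$, $n'-k'$ in $(-1,0)$, and the rest in $(0,1)$.
\end{itemize}
The counts of $x$ at $3$ are $(r,k,n)$. Those of $x'$ at $1$ are $(r',k',n')$, in whatever order its entries appear. Thus $B(x,3)\le b$ and $B(x',1)\le b'$.

Mark $b+1$ entries of $x$ in $(3,4)$ and $b'+1$ entries of $x'$ in $(1,2)$. By \eqref{eq:conflict}, Lemma \ref{lem:match} applies. Under the resulting distribution, $V(3)\ge b+1$ when $X=x$, and $V(1)\ge b'+1$ when $X=x'$. So $B$ has coverage zero, a contradiction.

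(b) Take a score vector at which $\Sp$ makes $r\ge1$ rejections. Put $b=\lfloor\gamma r\rfloor<r$, let $u$ be the $(r-b)$-th largest score, and put $k=R^-(u)$ and $n=R^-(0)$. Let $\C$ be the set of all triples $(k,n,b)$ obtained in this way.

Suppose that two of them, arising from $x$ and $x'$, satisfy \eqref{eq:conflict}. Without changing the sign sequences, move all absolute values of $x$ into $(2,4)$. Likewise, move the absolute values of $x'$ that exceed $u'$ into $(4,5)$, and its other absolute values into $(0,2)$. Mark any $b+1$ rejected entries of $x$, and the $b'+1$ smallest rejected entries of $x'$. The latter lie in $(0,2)$, so Lemma \ref{lem:match} applies. As $\Sp$ is sign-based, the marked entries remain rejected after permutation. The FDP then exceeds $\gamma$ with probability one, a contradiction.

Hence Lemma \ref{lem:order} provides a $g$. For any score vector with $r\ge1$, and $t$ just below $u$, we have $R(t)=r-b\ge(1-\gamma)r$ and
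\[
\bar V_g(t)=g(k)\vee h_g(n)\le b\le\frac{\gamma}{1-\gamma}(r-b).
\]
Thus $\R(t)\subseteq\Sp_{g,\gamma/(1-\gamma)}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:price}}
\begin{proof}
Suppose \eqref{eq:price} holds, and let $R(t)\ge r_0$ and $R^-(t)\le\lambda R(t)$. If $R^-(t)\ge b_0+1$, then $R(t)\le m-b_0-1$, so $\lambda R(t)<R^-(t)$, which is impossible. Hence $R^-(t)\le b_0$. For $g$ in \eqref{eq:budget} this gives $\bar V_g(t)\le b_0\le\gamma R(t)$, so $\R(t)\subseteq\Sp_{g,\gamma}$. Validity follows from Theorem \ref{thm:env}.

Now suppose \eqref{eq:price} fails, and put $r'=m-b_0-1$. Then $\lambda r'\ge b_0+1>\gamma r_0$, so $r'>r_0$, and
\[
m-r_0=r'-r_0+b_0+1>r'-(1-\gamma)r_0>\gamma r'.
\]
Let $x$ have $r_0$ entries in $(3,4)$ and $m-r_0$ in $(-3,-2)$. Let $x'$ have $r'$ entries in $(1,2)$ and $b_0+1$ in $(-5,-4)$. Using the thresholds $3$ and $1$, we see that a procedure of the stated kind rejects exactly the positive entries of $x$, and of any permutation of $x'$. Mark $b_0+1$ positive entries of $x$ and $\lfloor\gamma r'\rfloor+1$ of $x'$. Lemma \ref{lem:match} gives a distribution under which $FDP>\gamma$ with probability one.
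\end{proof}

\subsection{Proof of Theorem \ref{thm:cost}}
\begin{proof}
The mixture densities are $f(u)=\phi(u)\{\pi+(1-\pi)e^{\theta u-\theta^2/2}\}$, where $\phi$ is the standard normal density. For any two such densities $f$ and $\tilde f$, the ratio $\tilde f(-u)/f(u)$ decreases strictly to zero as $u$ increases. Put
\[
\rho(t)=\int_t^\infty f(u)\,du,\qquad \ell(t)=\int_t^\infty f(-u)\,du .
\]
Then $\ell/\rho$ decreases strictly from $1$ to $0$ on $\mathbb R$. So there is a unique $t^*$ with $\ell(t^*)=\gamma\rho(t^*)$, and it depends continuously on $(\pi,\theta)$.

\emph{Step 1: if $t^*>0$ and the scores are i.i.d.\ with density $f$, then $s_1\to t^*$ in probability.} Given the absolute values, the signs are independent. A score with absolute value above $K$ is negative with probability at most $c_K=f(-K)/f(K)$. The running averages of i.i.d.\ Bernoulli$(c_K)$ variables form a reverse martingale. The event $s_1>K$ requires the fraction of negative signs to exceed $\gamma/(1+\gamma)$ in some initial part of the sign sequence with absolute values above $K$. By coupling and Doob's inequality,
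\[
\pr(s_1>K)\le c_K(1+\gamma)/\gamma,
\]
which tends to zero as $K\to\infty$, uniformly in $m$. On $[0,K]$, the function $(R^--\gamma R)/m$ converges uniformly to $\ell-\gamma\rho$ by the Glivenko--Cantelli theorem. This limit is continuous, positive before $t^*$ and negative after it. The claim follows, and the sets $\R(s_1)$ and $\R(t^*)$ differ in $o_P(m)$ elements.

\emph{Step 2: choice of the two models.} We find densities $f_1,f_2$, with thresholds $t_1,t_2>0$, such that for $\{i,i'\}=\{1,2\}$,
\begin{equation}\label{eq:cross}
f_{i'}(-t_i)<f_i(t_i),\qquad \ell_{i'}(t_i)>\gamma\rho_i(t_i).
\end{equation}
Let $f_1$ have parameters $(0,\theta_1)$, with $\theta_1>0$ so small that $\ell_1(0)>\gamma\rho_1(0)$. Then $t_1>0$. For small $\pi>0$ there is a unique $\theta_2>\theta_1$ such that the density $f_2$ with parameters $(\pi,\theta_2)$ satisfies $\ell_2(t_1)=\ell_1(t_1)$. As $\pi\to0$ we have $\theta_2\to\theta_1$ and $t_2\to t_1$. Since $f_1(-t_1)<f_1(t_1)$, we can fix $\pi<1/2$ such that $t_2>0$ and the first inequality in \eqref{eq:cross} holds for both $i$.

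The ratio $f_2/f_1$ is a positive combination of $e^{-\theta_1u}$ and $e^{(\theta_2-\theta_1)u}$. It is thus strictly convex and tends to infinity at both ends, so $f_2-f_1$ has the sign pattern $+,-,+$. The difference $F_2-F_1$ of the distribution functions therefore has exactly one zero, and is negative to the right of it. By construction this zero is $-t_1$.

Evaluating $F_2-F_1$ at $t_1$ gives $\rho_2(t_1)>\rho_1(t_1)$. Hence $\ell_2(t_1)<\gamma\rho_2(t_1)$, and so $t_2<t_1$. Evaluating it at $-t_2$ then gives $\ell_1(t_2)>\ell_2(t_2)=\gamma\rho_2(t_2)$. Finally, decrease $\theta_2$ slightly. This makes $\ell_2(t_1)>\ell_1(t_1)=\gamma\rho_1(t_1)$, and the other strict inequalities persist by continuity. This proves \eqref{eq:cross}. Put
\[
2\varepsilon=\min_{i}\{\ell_{i'}(t_i)-\gamma\rho_i(t_i)\}>0 .
\]

\emph{Step 3: coupling.} Let $(X_j,Y_j)$, $1\le j\le m$, be i.i.d.\ pairs with marginal densities $f_1$ and $f_2$, such that $X_j$ and $-Y_j$ are maximally coupled. Let $J=\{j:X_j+Y_j=0\}$. Given $X$, the events $\{j\in J\}$ are independent, with probabilities $p(X_j)$, where
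\[
p(u)=1\wedge\{f_2(-u)/f_1(u)\}.
\]
The function $p$ is non-increasing. By \eqref{eq:cross} it is below one on $[t_1,\infty)$, and
\[
\mathbb E\big[\{p(X_1)-\gamma\}\mathbf 1(X_1>t_1)\big]=\ell_2(t_1)-\gamma\rho_1(t_1)\ge2\varepsilon .
\]
In particular $p>\gamma$ on $(-\infty,t_1]$. Write $S=\Sp_m(X)$, and compute $\R$ and $s_1$ from $X$. By Chebyshev's inequality given $X$, the law of large numbers and Step 1,
\begin{align*}
|S\cap J|-\gamma|S|&=\sum_{j\in S}\{p(X_j)-\gamma\}+o_P(m)\\
&\ge\sum_{j\in\R(t_1)}\{p(X_j)-\gamma\}-|\R(t_1)\setminus S|+o_P(m)\\
&\ge2\varepsilon m-|\R(s_1)\setminus S|+o_P(m).
\end{align*}
The same inequality holds when $S$, $\R$ and $s_1$ are computed from $Y$.

Apply Lemma \ref{lem:two} to the realized pair $(X,Y)$. The resulting set of true hypotheses contains $J$. Since $\Sp_m$ controls the mFDP, the quantity $|S\cap J|-\gamma|S|$ cannot be positive for both $X$ and $Y$. Hence, with probability tending to one, $|\R(s_1)\setminus\Sp_m|\ge\varepsilon m$ for at least one of the two vectors. The union bound completes the proof.
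\end{proof}

\end{document}
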